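# Blind Deconvolution of Reciprocal Channels with Random Masks

Claude

*Autonomous unpublished manuscript*

**Abstract:** A signal of length $n$ is modulated by known masks and passed through an unknown channel that is reciprocal (a symmetric matrix) but need not be shift invariant. Under connectivity and coherence conditions, we prove that $(1+\varepsilon)\sqrt{2n}$ random binary masks recover the signal in polynomial time with high probability, exactly without noise and stably with Gaussian noise. No choice of masks improves the constant $\sqrt2$. Under similar conditions, the same number of masks solves blind deconvolution when every sensor has an unknown nonzero gain. For random sign instances of that problem with constant noise, exhaustive search reaches any fixed accuracy with $O(\log n)$ masks, while low-degree polynomial estimators fail with $n^{1/2-\varepsilon}$ masks.

## 1. Introduction

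Tang and Recht [1] proposed replacing prior information in blind deconvolution by measurement diversity: one signal is modulated by several known masks before it is convolved with the other. Their theorem asks for $O(\mu\log^3n)$ random masks, where $\mu$ is the coherence of the kernel. Later work treats subsampling [2], linear least squares with $O(\log^2 n)$ masks for invertible kernels [3], and noise [4]. All of these results require an exact convolution, so that the channel has at most $n$ unknowns and a known eigenbasis.

We ask whether masks still make the problem well posed when this structure is lost. We keep only reciprocity, meaning that the channel matrix equals its transpose. Such a channel has $n(n+1)/2$ unknowns and cannot be identified from fewer than $n$ inputs. We show that the signal can nevertheless be recovered from about $\sqrt{2n}$ random masks under the conditions of Section 3.1, and that this number is sharp. Two examples motivate the model.

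In the first, an array of sources of unknown strengths is modulated, and the field is recorded at the same locations. The medium is inhomogeneous, so the response is not a convolution, but it is unchanged when source and receiver are exchanged. Filters on an unknown undirected graph have the same symmetry. So does a cropped linear convolution, once its output is reversed.

In the second, a masked signal is convolved with an unknown kernel and recorded by sensors with unknown gains and phases. The unknown operator is a product of a diagonal, a circulant and a diagonal matrix. This structure underlies reflection-matrix adaptive optics [5], where random illuminations are used to shorten acquisition [6]. The problem is trilinear, so the lifting in [1] does not apply. We reduce it to two reciprocal problems. We also show that the exponent $1/2$ cannot be improved by low-degree polynomial estimators in constant noise, although far fewer masks suffice statistically.

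The closest earlier work concerns antenna calibration. The linear equations we use, their least squares solution, and the count $m(m-1)/2\ge n-1$ appear there for pilots exchanged between groups of antennas [7,8]. The equations are relatives of the cross relations of [9]. Our contribution is to prove that, for a given channel, random masks make this system injective and well conditioned down to the counting limit. We know of no earlier such guarantee, nor of a polynomial-time guarantee for the second example with $o(n)$ random masks and a dense kernel. Square-root scalings also occur in two-sided sketching of sparse matrices [10] and in tensor completion [11]. For an exact convolution with calibrated sensors, the methods of [1–4] need fewer masks than ours.

## 2. Problem Setup

Indices lie in $\mathbb Z_n$, and $D_w=\operatorname{diag}(w)$. The unknowns are a nonzero signal $z\in\mathbb C^n$ and a channel $H=H^T\in\mathbb C^{n\times n}$. Given masks $b^1,\dots,b^m$, we observe

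$$y^i=H(b^i\odot z),\qquad i=1,\dots,m.\tag{1}$$

With the masks and outputs as columns, this reads $Y=HD_zB$. The goal is to find $z$ up to scale. *Binary masks* have independent uniform $\pm1$ entries.

The model with unknown sensor gains $a_j\ne0$ is

$$y^i=a\odot\big(x\circledast(b^i\odot z)\big),\qquad\text{that is,}\qquad Y=TB,\quad T_{jl}=a_jx_{j-l}z_l.\tag{2}$$

For $h\in\mathbb Z_n$, put $K^h_{jl}=x_{h-j-l}$ and $a^h_j=a_{h-j}$. The reflected outputs $(y^i_{h-j})_j$ follow model (1), with channel and signal

$$H^h=D_{a^h}K^hD_{a^h},\qquad u^h_j=z_j/a_{h-j}.\tag{3}$$

## 3. Blind Deconvolution by Reciprocity

In model (1), the matrix $B^TD_zY$ is symmetric whatever the channel is. This gives $\binom m2$ linear equations for $z$, and leads to the program

$$\underset{\|w\|_2=1}{\text{minimize}}\ \|\mathcal L_Y(w)\|_F,\qquad \mathcal L_Y(w)=B^TD_wY-Y^TD_wB.\tag{4}$$

A singular value decomposition solves (4). Without noise, one can instead normalize $w$ by a generic linear constraint and obtain a convex least squares problem. Substituting (1) gives

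$$\mathcal L_Y(w)=B^TS(w)B,\qquad S(w)_{jl}=H_{jl}(w_jz_l-z_jw_l).\tag{5}$$

The question is therefore whether $S\mapsto B^TSB$ is injective on the space of skew-symmetric matrices $\mathcal S=\{S(w):w\in\mathbb C^n\}$.

### 3.1. Which Channels and Signals Allow Recovery?

There are two obstructions. If $H$ is block diagonal, one block of $z$ can be rescaled and the corresponding block of $H$ rescaled inversely. If $H$ has rank $s$, then $\mathcal L_Y$ has rank at most $ms$, so (4) needs $m\ge(n-1)/s$. We measure them as follows.

**Definition** The *gap* of the pair $(H,z)$ is

$$\gamma=\min_{w\perp z,\ \|w\|_2=1}\tfrac12\|S(w)\|_F^2 .$$

The pair is *connected* if $\gamma>0$. In that case $\dim\mathcal S=n-1$, and the *coherence* of the pair is

$$\kappa=\|\Psi\|,\qquad\Psi=\sum_\alpha S_\alpha S_\alpha^*,$$

where $(S_\alpha)$ is any orthonormal basis of $\mathcal S$.

If $z$ has no zero entries, the pair is connected exactly when the graph of nonzero entries of $H$ is connected. Since $\operatorname{tr}\Psi=n-1$, we always have $\kappa\ge1/2$. The all-one channel and signal give $\kappa=(n-1)/2$.

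**Lemma 3.1**

*(a) A connected pair has $\kappa\le2\|H\|^2\|z\|_\infty^2/\gamma$.*

*(b) If $\|z\|_2^2=n$ and $|H_{jl}|^2\ge c/n$ for all $j\ne l$, then $\gamma\ge c$.*

*(c) If the pair is connected and each row of $H$ has at most $k$ nonzero entries, then $\kappa\le k/2$.*

*(d) Fix $z$ with $\|z\|_2^2=n$ and $\|z\|_\infty^2\le n^{1/3}$, and let $x\sim N(0,I/n)$. With high probability, all the pairs $(K^h,z)$ have $\gamma\ge1/2$ and $\kappa\le C\|z\|_\infty^2\log n$.*

For $\|x\|_2=1$, the quantity $\|K^h\|^2$ is the coherence $\mu(x)$ of [1]. When $x$ and $z$ are independent Gaussian vectors, (d) gives $\kappa=O(\log^2n)$.

### 3.2. Main Results

**Theorem 3.2** *For $\varepsilon\in(0,1)$ and $\beta\ge1$ there is a constant $C=C(\varepsilon,\beta)$ with the following property. Fix a connected pair $(H,z)$ and draw $m\le n$ binary masks, where*

$$m\ge\max\big\{(1+\varepsilon)\sqrt{2n},\ C\kappa\log^5n\big\}.\tag{6}$$

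*With probability at least $1-Cn^{-\beta}$,*

$$\|B^TSB\|_F\ge\frac mC\,\|S\|_F\qquad\text{for all }S\in\mathcal S,\tag{7}$$

*and (4) recovers $z$ exactly up to scale. If independent $N(0,\sigma^2)$ noise is added to the entries of $Y$, then with the same probability the solution $\tilde z$ of (4) satisfies*

$$\sin\angle(\tilde z,z)\le C\sigma/\sqrt\gamma .\tag{8}$$

The noise may also be added to the real and imaginary parts separately. The next theorem shows that the first term of (6) is sharp. For Gaussian masks it gives the exact threshold.

**Theorem 3.3**

*(a) Let $H$ be symmetric and let $z$ have no zero entries. For any $m$ masks with $\binom m2<n-1$, there are pairs $(H',z')$ arbitrarily close to $(H,z)$ that produce the same data, with $H'$ symmetric and $z'\notin\mathbb Cz$.*

*(b) Let $(H,z)$ be connected and let the masks have independent standard Gaussian entries. If $\binom m2\ge n-1$ and $m\ge8\kappa$, then (4) almost surely recovers $z$ up to scale from noiseless data.*

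Part (a) holds for every set of masks, so choosing them adaptively does not help.

### 3.3. Unknown Sensor Gains

The matrix $T$ in (2) is unchanged by the substitution

$$(a_j,\ x_j,\ z_j)\mapsto\big(c\,\omega^{-j}a_j,\ (cc')^{-1}\omega^jx_j,\ c'\omega^jz_j\big),\qquad \omega^n=1,\quad cc'\ne0.\tag{9}$$

**Theorem 3.4** *Suppose that $a$ and $z$ have no zero entries, and that $(K^0,z)$ and $(K^1,z)$ are connected with coherence at most $\kappa$. Draw $m\le n$ binary masks satisfying (6). With probability at least $1-Cn^{-\beta}$, a polynomial-time algorithm recovers $T$ exactly from (2), and recovers $(a,x,z)$ up to (9).*

No other condition is placed on the gains. Model (2) has only $3n$ unknowns, so Theorem 3.3(a) does not show that $\sqrt n$ masks are needed there. The following result indicates that the obstacle is computational.

**Theorem 3.5** *Let the entries of $a$, $z$ and $\sqrt n\,x$ be independent uniform signs, so that $\|T\|_F^2=n$. Observe $Y=TB+E$ with binary masks and independent $N(0,\sigma^2)$ noise. Fix $\sigma>0$ and $\varepsilon,\delta\in(0,1/2)$. For large $n$:*

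*(a) If $m\ge C(\log n+\sigma^2)/\delta$, exhaustive search finds $\tilde T$ with $\|\tilde T-T\|_F^2\le\delta n$, with probability $1-O(1/n)$.*

*(b) If $m\ge(1+\varepsilon)\sqrt{2n}$, a polynomial-time estimator has $\mathbb E\|\tilde T-T\|_F^2\le C(\varepsilon)(\sigma^2+n^{-1/2})\,n$.*

*(c) If $m\le n^{1/2-\varepsilon}$, every estimator whose entries are polynomials in $Y$ of degree at most $n^{c\varepsilon}$ has $\mathbb E\|\tilde T-T\|_F^2\ge(1-n^{-1/2})\,n$. Here $c>0$ is absolute, and the coefficients may depend arbitrarily on the masks.*

The zero estimator has error $n$, so the estimators in (c) learn almost nothing. Bounds of this kind are standard evidence of computational hardness [12]. They do not rule out all polynomial-time algorithms.

## 4. Proofs

We prove Theorem 3.2 in two stages. Most of the masks are used to show that all but $o(n)$ singular values of $S\mapsto B^TSB$ are large. A small independent set of masks then controls the remaining subspace. Constants $C,c$ may change from line to line.

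### 4.1. Proof of Lemma 3.1

(a) For a unit vector $v$, the number $v^*\Psi v$ is the squared Hilbert–Schmidt norm of $S\mapsto v^*S$ on $\mathcal S$. The nonzero singular values of $w\mapsto S(w)$ are at least $\sqrt{2\gamma}$. Hence

$$v^*\Psi v\le\frac1{2\gamma}\sum_j\|v^*S(e_j)\|_2^2\le\frac1\gamma\sum_j\Big(|v_j|^2\|e_j^THD_z\|_2^2+|v^*D_zHe_j|^2\Big)\le\frac{2\|H\|^2\|z\|_\infty^2}{\gamma}.$$

(b) For $w\perp z$ we have $\sum_{j,l}|w_jz_l-z_jw_l|^2=2\|w\|_2^2\|z\|_2^2$.

(c) Enlarging $\mathcal S$ increases $\Psi$ in the semidefinite order. For the space of all skew-symmetric matrices supported on the graph of $H$, the matrix $\Psi$ is half the diagonal degree matrix.

(d) Write $|K^h_{jl}|^2=1/n+\Delta_{jl}$ and $\nu=\|z\|_\infty^2$. The norms of $K^h$ and $\Delta$ are the largest moduli of the Fourier coefficients of $(x_t)$ and $(x_t^2-1/n)$. Gaussian and Bernstein tail bounds give, with high probability for all $h$,

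$$\|K^h\|^2\le C\log n,\qquad \nu\|\Delta\|+\max_j\Big|\sum_l\Delta_{jl}|z_l|^2\Big|\le C\nu\sqrt{\log n/n}.$$

Expanding the square in $\|S(w)\|_F^2$ and using the identity in (b) gives $\gamma\ge1-C\nu\sqrt{\log n/n}$. Now apply (a). ∎

### 4.2. Two Independent Sets of Masks

We use the following combination of [13, Theorem 2.10] and [14, Theorem 2.6]. Let $Z=A_0+\sum_t\xi_tA_t$, where the $A_t$ are Hermitian of size at most $2n^2$ and the $\xi_t$ are independent signs or independent standard Gaussians. Put

$$\theta^2=\Big\|\sum_{t\ge1}A_t^2\Big\|,\qquad v=\sup_{\|c\|_2=1}\Big\|\sum_{t\ge1}c_tA_t\Big\|_F .$$

Let $Z_{\rm free}=A_0\otimes1+\sum_tA_t\otimes(\ell_t+\ell_t^*)$, where the $\ell_t$ are creation operators on the full Fock space, so that $\ell_s^*\ell_t=\delta_{st}$. With probability $1-O(n^{-\beta})$, every eigenvalue of $Z$ lies within

$$\eta=C(\beta)\big(v^{1/2}\theta^{1/2}\log^{3/4}n+v^{1/3}\theta^{2/3}\log^{2/3}n+v\log n\big)\tag{10}$$

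of the spectrum of $Z_{\rm free}$. We have bounded the parameters $\sigma_*$ and $R$ of those papers by $v$. As in [15], we apply this inequality to one factor of a product at a time.

**Lemma 4.1** *Let $\mathcal V\subset\mathbb C^{n\times n}$ have dimension $N\le n$. Suppose that an orthonormal basis $(S_\alpha)$ of $\mathcal V$ satisfies $\|\sum S_\alpha S_\alpha^*\|,\ \|\sum S_\alpha^*S_\alpha\|\le\kappa$, where $\kappa\ge1/2$. Let $B_1,B_2$ be independent $n\times p$ matrices, with $B_1$ binary and $B_2$ binary or standard Gaussian. If $C(\beta)\kappa\log^5n\le p\le n$, then with probability $1-O(n^{-\beta})$,*

$$\Big|\,\|B_1^TSB_2\|_F-p\|S\|_F\Big|\le\big(p/4+C_0\sqrt N\big)\|S\|_F\qquad\text{for all }S\in\mathcal V,$$

*where $C_0$ is absolute.*

For skew-symmetric matrices the two sums are complex conjugates of each other. The lemma therefore applies to every subspace of $\mathcal S$.

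*Proof.* For a mask $b$, define a positive operator $\Phi(b)$ on $\mathcal V$ by $\langle S,\Phi(b)S\rangle=\|b^TS\|_2^2$. Then $\mathbb E\Phi(b)=I$. The map $S\mapsto b^TS$ is a Rademacher matrix series whose two variance parameters are at most $1$ and $\kappa$. The tail bound for such series [16] gives

$$\mathbb P\{\|\Phi(b)\|\ge t\}\le2n\,e^{-t/(4\kappa)}.\tag{11}$$

Write $\Psi=\sum S_\alpha S_\alpha^*$. With probability $1-O(n^{-\beta})$, the columns $b^i$ of $B_1$ satisfy

$$\max_i\|\Phi(b^i)\|\le C(\beta)\kappa\log n,\qquad\Big\|\sum_i\Phi(b^i)-pI\Big\|\le\frac p{20},\qquad\|B_1^T\Psi B_1\|\le C(N+\kappa p).\tag{12}$$

The first bound follows from (11). The second is the matrix Chernoff inequality [16], applied after truncation at the level of the first. The truncation changes the mean negligibly, because $\|\Phi(b)\|\le n$. The third follows from the Hanson–Wright inequality for $(B_1c)^T\Psi(B_1c)$ and a $5^p$-point net of unit vectors $c$, since $\operatorname{tr}\Psi=N$ and $\|\Psi\|\le\kappa$.

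Condition on $B_1$ satisfying (12), and let $X(S)=B_1^TSB_2$. This is a series $X=\sum_t\xi_tX_t$ in the entries of $B_2$, with

$$\mathbb EX^*X=p\sum_i\Phi(b^i),\qquad\mathbb EXX^*=(B_1^T\Psi B_1)\otimes I_p .$$

For a coefficient array with columns $c^1,\dots,c^p$ and total norm one,

$$\Big\|\sum_tc_tX_t\Big\|_F^2=\sum_{i,k,\alpha}|(b^i)^TS_\alpha c^k|^2\le\sum_i\|\Phi(b^i)\|\le C(\beta)\,p\kappa\log n.$$

The Hermitian dilation of $X$ thus has $\theta\le C(p+\sqrt N)$. Its parameter $v$ is at most a small multiple of $p/\log^2n$ when the constant in the hypothesis is large. So we may use $\eta=(p+\sqrt N)/40$ as an upper bound for (10).

Apply the spectral inclusion to

$$Z=\begin{pmatrix}\eta I&X^*\\X&-\eta I\end{pmatrix}.$$

By a Schur complement, the spectrum of $Z$ in $(-\eta,\infty)$ consists of the numbers $\sqrt{\eta^2+s^2}$ with $s^2\in\operatorname{spec}(X^*X)$. The same holds in the free model. Every such $s\ge0$ therefore lies within $2\eta$ of the spectrum of $(X_{\rm free}^*X_{\rm free})^{1/2}$.

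Finally, write $X_{\rm free}=U+W$, with $U=\sum X_t\otimes\ell_t$ and $W=\sum X_t\otimes\ell_t^*$. Then $U^*U=\mathbb EX^*X\otimes1$ and $WW^*=\mathbb EXX^*\otimes1$. By (12), the spectrum of $(X_{\rm free}^*X_{\rm free})^{1/2}$ lies within $p/20+C\sqrt{N+\kappa p}$ of $p$. The lemma follows. ∎

### 4.3. The Bulk of the Spectrum

Lemma 4.1 ignores pairs of masks within the same set. The sharp constant requires all pairs. We adapt the usual resolvent proof of the Marchenko–Pastur law (see [17]) to rows that may share a mask.

**Lemma 4.2** *Let $N=n-1$ and $M=\binom m2$. Suppose that $N/M\to\rho\in(0,1)$ and $\kappa\log n=o(\sqrt n)$. For binary masks, define $G$ on $\mathcal S$ by*

$$\langle S,GS\rangle=\frac1M\sum_{i<k}|(b^i)^TSb^k|^2 .$$

*With probability at least $1-e^{-cn^{1/4}}$, only $o(n)$ eigenvalues of $G$ lie below $(1-\sqrt\rho)^2/2$.*

*Proof.* Write $G=M^{-1}\sum_er_er_e^*$, where $r_e$ represents the functional $S\mapsto(b^i)^TSb^k$ for $e=\{i,k\}$. The vector $r_e$ is linear in each of its two masks, and $\mathbb E[r_er_e^*\mid b^i]=\Phi(b^i)$. By skew symmetry the same holds with $k$ in place of $i$. Since $\operatorname{tr}\Phi(b)=b^T\Psi b$, the tail bound (11) and Cauchy–Schwarz give

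$$\mathbb E\big[\|\Phi(b)\|\operatorname{tr}\Phi(b)\big]\le C\kappa n\log n.\tag{13}$$

Fix $\zeta>0$ and put $A=(G+\zeta I)^{-1}$. Let $A_e$ be this resolvent with the term $e$ removed from $G$. Let $A^\circ$ be the resolvent with every term that involves $b^i$ or $b^k$ removed. Then $A^\circ$ is independent of those two masks, and $|\operatorname{tr}A^\circ-\operatorname{tr}A|\le2m/\zeta$.

The Woodbury identity gives

$$0\le\frac{r_e^*(A^\circ-A_e)r_e}M\le\frac1{M^2}\sum_{f:\,|f\cap e|=1}|r_f^*A^\circ r_e|^2 .\tag{14}$$

Suppose that $f\cap e=\{i\}$. Neither $r_f$ nor $A^\circ$ depends on $b^k$, so integrating over that mask gives

$$\mathbb E|r_f^*A^\circ r_e|^2\le\zeta^{-2}\,\mathbb E\big[\|\Phi(b^i)\|\,\|r_f\|^2\big]\le C\zeta^{-2}\kappa n\log n,$$

by (13). There are fewer than $2m$ terms in (14), so its expectation is $O(\kappa\log n/\sqrt n)=o(1)$.

Next we show that $r_e^*A^\circ r_e$ is close to $\operatorname{tr}A^\circ$. Recall that $\operatorname{Var}(b^TQb)\le2\|Q\|_F^2$ for a vector of independent signs. Given $A^\circ$ and $b^i$, the variance of $r_e^*A^\circ r_e$ over $b^k$ is at most $2\zeta^{-2}\|\Phi(b^i)\|\operatorname{tr}\Phi(b^i)$. Its mean is $\operatorname{tr}(A^\circ\Phi(b^i))$. This mean is a positive quadratic form in $b^i$, whose matrix has trace $\operatorname{tr}A^\circ$ and norm at most $\kappa/\zeta$. Its variance is therefore at most $2\kappa N/\zeta^2$. Hence

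$$\mathbb E|r_e^*A^\circ r_e-\operatorname{tr}A^\circ|^2=O(\kappa n\log n)=o(M^2).$$

Put $q_e=r_e^*A_er_e/M$ and $\tau=\operatorname{tr}A/M$. We have shown that $\mathbb E|q_e-\tau|\to0$ uniformly in $e$. The Sherman–Morrison formula gives $N-\zeta\operatorname{tr}A=\sum_eq_e/(1+q_e)$, so

$$\zeta\tau+\frac\tau{1+\tau}\to\rho\qquad\text{in probability}.$$

The left side is strictly increasing in $\tau$, and the limiting equation is the Marchenko–Pastur equation with ratio $\rho$. Since $\zeta>0$ is arbitrary, the eigenvalue distribution of $G$ converges in probability to that law. Its support begins at $(1-\sqrt\rho)^2$, so the expected number of eigenvalues below half this value is $o(n)$.

Replacing one mask changes $G$ by a matrix of rank at most $2m$, and hence changes this number by at most $2m$. By the bounded differences inequality, the number exceeds its mean by $n^{7/8}$ with probability at most $e^{-cn^{1/4}}$. ∎

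### 4.4. Proof of Theorem 3.2

We may assume that $n$ is large. If $m\ge C_1\sqrt n$ for a large absolute constant $C_1$, split the masks into two sets of size $p=\lfloor m/2\rfloor$. The matrix $B_1^TSB_2$ is a block of $B^TSB$, so Lemma 4.1 gives (7).

Now let $m<C_1\sqrt n$. Then (6) implies $\kappa\log n=o(\sqrt n)$. Choose three disjoint sets of masks: $B_0$ of size $\lceil(1+\varepsilon/2)\sqrt{2n}\rceil$, and $B_1,B_2$ each of size $p=\lfloor\varepsilon\sqrt n/4\rfloor$.

Apply Lemma 4.2 to $B_0$, with $\rho=(1+\varepsilon/2)^{-2}$. Let $\mathcal V$ be the span of the eigenvectors below $(1-\sqrt\rho)^2/2$. It has dimension $o(n)$ and is independent of $B_1,B_2$. Decompose any $S\in\mathcal S$ as $S'+S''$, with $S'\in\mathcal V$ and $S''\perp\mathcal V$. Then

$$\|B^TSB\|_F\ge\|B_0^TSB_0\|_F\ge c(\varepsilon)\sqrt n\,\|S''\|_F .$$

Apply Lemma 4.1 to $\mathcal V$ for a lower bound and to $\mathcal S$ for an upper bound. This gives

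$$\|B^TSB\|_F\ge\|B_1^TSB_2\|_F\ge\frac p2\|S'\|_F-C\sqrt n\,\|S''\|_F .$$

The first inequality bounds $\|S''\|_F$, and the second then bounds $\|S'\|_F$, each by $C(\varepsilon)\|B^TSB\|_F/\sqrt n$. This proves (7). By (5), the kernel of $\mathcal L_Y$ is $\mathbb Cz$.

For noisy data $Y+E$, apply Lemma 4.1 to the space of diagonal matrices, with $\kappa=1$, $B_1=B$ and $B_2=E/\sigma$. We obtain

$$\|\mathcal L_E(w)\|_F\le2\|B^TD_wE\|_F\le C\sigma m\|w\|_2 .$$

Complex noise is handled by treating its two parts separately. Comparing $\tilde z$ with $z/\|z\|_2$ in (4) gives $\|\mathcal L_{Y+E}(\tilde z)\|_F\le C\sigma m$, and hence $\|\mathcal L_Y(\tilde z)\|_F\le2C\sigma m$. By (7), the left side is at least $c\,m\sqrt\gamma\,\sin\angle(\tilde z,z)$. This proves (8). ∎

### 4.5. Proof of Theorem 3.3

(a) A mask that is a linear combination of the others supplies no new data, so assume that $B$ has full column rank. Since $\binom m2<n-1$, the kernel of $\mathcal L_Y$ contains some $w\notin\mathbb Cz$. For small $t\ne0$, set

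$$z'=z+tw,\qquad X=D_{z'}B,\qquad R=Y-HX .$$

Then $X$ has full column rank, $R=O(t)$, and $X^TR$ is symmetric. With $X^+$ the pseudoinverse, the matrix

$$H'=H+RX^++(RX^+)^T-(X^+)^T(X^TR)X^+$$

is symmetric, tends to $H$ as $t\to0$, and satisfies $H'X=Y$.

(b) We count dimensions over $\mathbb C$, in the manner of [18]. Let $\mathcal Z_s$ be the set of matrices in $\mathcal S$ of rank $2s\ge2$.

We first bound $\dim\mathcal Z_s$. At a smooth point $S$ of $\mathcal Z_s$, every tangent vector $S'$ satisfies $u^TS'v=0$ for all $u,v\in\ker S$. If $\Pi$ is the orthogonal projection onto the range of $S$, this says that $(I-\Pi)S'(I-\overline\Pi)=0$. By skew symmetry, $\|S'\|_F^2\le2\|\Pi S'\|_F^2$. Summing over an orthonormal basis of the tangent space bounds its dimension by $2\operatorname{tr}(\Pi\Psi)$. Thus

$$\dim\mathcal Z_s\le\min\{n-1,\ 4s\kappa\}.\tag{15}$$

Now fix $S\in\mathcal Z_s$. The equation $B^TSB=0$ says that the masks span an isotropic subspace of the symplectic space $\mathbb C^n/\ker S$. Let $r\le\min(s,m)$ be its dimension. Isotropic subspaces of dimension $r$ form a variety of dimension $r(2s-r)-\binom r2$. The corresponding matrices $B$ therefore have codimension

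$$(2s-r)(m-r)+\binom r2 .$$

For $s\ge m$, this is at least $\binom m2\ge n-1$. For $s<m$, it is at least $s(m-s)+\binom s2\ge sm/2\ge4s\kappa$. In both cases it is at least $\dim\mathcal Z_s$, by (15).

Since $S$ matters only up to scale, the pairs $([S],B)$ with $B^TSB=0$ form a set of dimension less than $nm$. Their projection lies in a proper algebraic subset of $\mathbb C^{n\times m}$, which a real Gaussian matrix avoids almost surely. ∎

### 4.6. Proof of Theorem 3.4

The substitution $w\mapsto w\odot a^h$ shows that $(H^h,u^h)$ and $(K^h,z)$ have the same space $\mathcal S$. Applying Theorem 3.2 to (3) with $h=0$ and $h=1$ yields $v^0=c_0u^0$ and $v^1=c_1u^1$, for unknown nonzero constants $c_0,c_1$. Then

$$\frac{v^1_{j+1}}{v^0_j}=\frac{c_1}{c_0}\,\frac{z_{j+1}}{z_j}.$$

The product over $j$ is $(c_1/c_0)^n$. Choosing any $n$th root determines $c'\omega^jz_j$ for some $c'\ne0$ and $\omega^n=1$. The vector $v^0$ then determines the matching gains $c\,\omega^{-j}a_j$.

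Dividing the outputs by these gains leaves convolutions with known inputs. At each frequency, the Fourier coefficient of a masked nonzero signal vanishes with probability at most $1/2$. So with probability at least $1-n2^{-m}$, every frequency is nonzero in some input. Division in the Fourier domain then gives the kernel in (9). ∎

### 4.7. Proof of Theorem 3.5

By Hoeffding's inequality, $\|T\|^2=\mu(x)\le C\log n$ with probability $1-O(n^{-2})$.

**(a)** Minimize $\|Y-T'B\|_F$ over the at most $8^n$ candidates $T'$ that obey this norm bound. Fix a candidate with $\|T'-T\|_F^2>\delta n$. By the Hanson–Wright inequality, $\|(T'-T)B\|_F^2\ge m\delta n/2$, except with probability $2e^{-cm\delta n/\log n}$. Given this, the noise makes $T'$ fit at least as well as $T$ with probability at most $e^{-m\delta n/(16\sigma^2)}$. A union bound finishes the proof.

**(b)** Use $\lceil(1+\varepsilon/2)\sqrt{2n}\rceil$ masks to solve (4) for every reflection $h$, and round each real solution to a sign vector $\tilde u^h$. By Lemma 3.1, every pair has $\gamma=1$ and $\kappa\le C\log n$. By (8), with probability $1-O(1/n)$, every $\tilde u^h$ differs from one of $\pm u^h$ in at most $C\sigma^2n$ places.

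Define

$$(\mathcal R_hQ)_{jl}=\tilde u^h_l\,\tilde u^h_{h-j}\,Q_{h-l,\,h-j}.$$

If $\tilde u^h=\pm u^h$, then $\mathcal R_hT=T$. Each wrong sign affects one row and one column of $T$, and these have norm one. So on the event above, $\|\mathcal R_hT-T\|_F^2\le C\sigma^2n$. In all cases this quantity is at most $4n$.

With the remaining $m'\ge\varepsilon\sqrt n/2$ masks, form

$$\hat T=\frac1{m'}\sum_iy^i(b^i)^T,\qquad\tilde T=\frac1n\sum_h\mathcal R_h\hat T .$$

Condition on $T$ and the first set of measurements. Then $\mathbb E\hat T=T$, so the preceding bounds control the bias of $\tilde T$. Each entry of $\tilde T$ is an average of $m'$ independent terms $n^{-1}b^TUy$, where $U$ is a signed permutation matrix. Each term has variance at most $(2+\sigma^2)/n$. The total variance is therefore at most $(2+\sigma^2)n/m'$, which proves (b).

**(c)** We use [12, Theorem 2.2]. Suppose that one observes a random vector $X$ plus independent standard Gaussian noise, and estimates a scalar $\phi$ by a polynomial of degree at most $D$. The mean squared error is then at least

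$$\mathbb E\phi^2-\sum_{d=0}^D\frac1{d!}\sum_{t_1,\dots,t_d}\operatorname{cum}(\phi,X_{t_1},\dots,X_{t_d})^2,\tag{16}$$

where $\operatorname{cum}$ denotes the joint cumulant.

Put $\tau_{jl}=\sqrt n\,T_{jl}\in\{\pm1\}$. Apply (16) conditionally on $B$, with $X=TB/\sigma$ and $\phi=\tau_{j_0l_0}$. The term $d=0$ vanishes. Write

$$k(\mathbf j,\mathbf l)=\operatorname{cum}(\tau_{j_0l_0},\tau_{j_1l_1},\dots,\tau_{j_dl_d}).$$

The moment–cumulant formula gives $|k|\le(2d)^{Cd}$. By multilinearity, the expectation over $B$ of the inner sum in (16) is

$$W_d=(\sigma^2n)^{-d}\sum_{\mathbf j,\mathbf l,\mathbf l'}k(\mathbf j,\mathbf l)\,k(\mathbf j,\mathbf l')\ \mathbb E\prod_{t=1}^d(BB^T)_{l_tl'_t}.\tag{17}$$

Regard $(j_t,l_t)$, for $0\le t\le d$, as cells of an $n\times n$ array, and call cell $0$ the root. A *line* is a row, a column, or a cyclic diagonal $j-l=\text{const}$. Each line carries an independent sign, and $\tau_{jl}$ is the product of the three signs through its cell. If $k(\mathbf j,\mathbf l)\ne0$, the following hold.

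1. Every line contains an even number of the cells, counted with multiplicity. Otherwise flipping its sign negates the cumulant.
2. The cells are connected through shared lines, since a cumulant of two independent nonempty families vanishes.
3. No column contains exactly two cells that coincide and are both non-root. Otherwise the sign of that column makes these two variables independent of the rest.

*Counting $(\mathbf j,\mathbf l)$.* By property 1, we can pair the cells within each line. This gives three perfect matchings on $d+1$ vertices. Choose them so that their union has as few components as possible.

The union is then connected. Otherwise, by property 2, some line contains pairs from two different components. Each edge lies on a cycle that alternates between two of the matchings, so no edge is a bridge. Exchanging partners between the two pairs therefore merges the components, a contradiction.

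There are at most $(2d)^{Cd}$ choices of matchings. For a given choice, label each of the $3(d+1)/2$ edges by the index of its line. At any vertex, two labels determine the third. Removing the leaves of a spanning tree one at a time shows that the $(d+3)/2$ labels outside the tree determine all the others. By translation invariance, fixing the root divides the count by $n^2$. So at most $(2d)^{Cd}n^{(d-1)/2}$ pairs $(\mathbf j,\mathbf l)$ contribute.

*The masks.* Expand $(BB^T)_{l_tl'_t}=\sum_{i_t}B_{l_ti_t}B_{l'_ti_t}$. A product has expectation one if its $2d$ factors can be paired into identical entries of $B$, and zero otherwise. Fix one of the at most $(2d)^d$ pairings, and suppose that $p\le d/2$ of its pairs join two unprimed factors. It allows at most $m^{d-p}$ choices of $\mathbf i$. It also determines $d-2p$ of the indices $l'_t$ from $\mathbf l$.

*Counting $\mathbf l'$.* Fix the partitions of the primed cells, together with the root, into columns and into diagonals. There are at most $(2d)^{Cd}$ choices. Group the cells into clusters connected through columns and diagonals. The rows are known, so a single column index determines a whole cluster. A cluster is thus already fixed unless it lies among the $2p$ undetermined non-root cells.

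By property 1, each cluster has even size. A cluster of size two consists of coincident cells alone in their column, which property 3 excludes for non-root cells. There are therefore at most $p/2$ free clusters, and at most $n^{p/2}$ choices of $\mathbf l'$.

Substituting these counts in (17) gives

$$W_d\le(2d)^{Cd}\sigma^{-2d}n^{-1/2}\max_{p\le d/2}\Big(\frac m{\sqrt n}\Big)^{d-p}\le n^{-1/2}\Big((2D)^C\sigma^{-2}n^{-\varepsilon/2}\Big)^d .$$

For $D\le n^{c\varepsilon}$ with $c$ small, the last bracket is at most $1/2$ when $n$ is large. Hence $\sum_{d=1}^DW_d\le n^{-1/2}$. By (16), every $\tau_{jl}$ has mean squared error at least $1-n^{-1/2}$. Summing over the $n^2$ entries of $T=\tau/\sqrt n$ proves (c). ∎
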